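# Designing Multisite Replications to Forecast from a Selectively Published Literature

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-analysis covers many study conditions but is distorted by publication bias. A multisite replication is free of that bias but can visit few conditions. We determine how many sites are needed to forecast replication results under every condition, when effect distributions are arbitrary and publication is an unknown function of the z-statistic with a bounded selection ratio. For every family of published distributions and every number of sites, the minimax forecasting error equals an explicit coverage index, up to constants that depend only on the selection ratio. There are no logarithmic losses and no overlap conditions, and sequential designs gain at most a constant factor. If standardized effects have root mean square at most $B$, then order $(1+B)/\epsilon^2$ sites give error $\epsilon$, whatever the number of moderators. This order is sharp. When the literature fits a normal meta-regression, spacing sites evenly along the predicted effect is optimal up to constants, whereas standardized and full factorial designs can need exponentially more sites. We also bound the additional error from estimating the published distributions.

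## Highlights

### What is already known

- Replication results can be forecast from a meta-regression if the form and severity of publication bias are assumed.
- Varying moderators across replication sites has been recommended, but the number and placement of sites needed for forecasting has been an open question.

### What is new

- One index, computed from the published distributions, determines the best attainable forecasting error up to constants.
- The required number of sites does not grow with the number of moderators.
- Standardization and factorial variation can both be exponentially inefficient.

### Potential impact for readers outside the authors' field

- A replication can correct a literature at conditions that it never visits.
- The main theorem applies to any biased sampling problem in which known distributions share an unknown bounded reweighting and the investigator chooses which to sample.

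## 1. Introduction

Meta-analyses often report much larger effects than multisite replications of the same findings [1]. Li, Tan, Margoni, Frank and Mathur [2] recently proposed forecasting each site's result by meta-regression, with weights that undo an assumed degree of publication bias. They closed with a design question: which moderators should a replication vary, and at what levels, to make such forecasts informative?

In this paper, we formulate that question as a minimax problem and determine its value up to constants. We then identify an explicit optimal design for literatures that fit a normal meta-regression.

### 1.1 Why Design a Replication Around a Meta-Analysis?

With $d$ binary moderators there are $2^d$ study conditions. A replication analyzed alone, without a model, must visit most of them. The literature alone is also insufficient, because its distortion is unknown. If the same preference among results operates under every condition, however, the sites need only learn that shared distortion. The literature can supply the rest.

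### 1.2 Publication Bias of Unknown Form

Selection models usually take publication probability to be a step function of the p-value, either estimated [3] or fixed for a sensitivity analysis [4]. Andrews and Kasy [5] identified it nonparametrically, either from replications paired with original studies or by assuming that effects and standard errors are independent. We assume neither a functional form nor that independence, and we let the investigator choose the replications.

### 1.3 Biased Sampling and Optimal Design

Deliberate variation of conditions was advocated by Baribault et al. [6]. Site selection has been studied with informative priors [7], and experiment selection with biased external estimates [8].

The closest mathematical setting is Vardi's biased sampling model [9]. Its classical theory is asymptotic, for a fixed and connected collection of samples [10]. Recent finite-sample work treats umbrella sampling [11], conditional sampling from all subsets of a finite set [12], and learning a discrete distribution from a restricted family of subsets [13]. These papers have different objectives from ours. To our knowledge, no earlier result gives the optimal design value, within constants, for an arbitrary family of distributions.

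Our index is built from the $L_1$-coverage criterion that Amortila, Foster and Krishnamurthy [14] introduced for reinforcement learning. What is new is that it characterizes the minimax error even though every sampled distribution has an unknown normalizing constant.

### 1.4 Contributions and Preview of Findings

The main contribution is Theorem 1, which gives matching upper and lower bounds for every literature and every number of sites. Its proof rests on a new information inequality for shuffled samples (Lemma 1). Proposition 1 shows that the number of moderators is irrelevant to the number of sites. Proposition 2 allows a finite meta-analysis. Proposition 3 compares concrete designs.

### 1.5 Organization of the Paper

Section 2 describes the motivating projects, Section 3 gives the general results, and Section 4 treats normal meta-regression. Section 5 discusses implications and limitations. Proofs are in the Appendix.

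## 2. Motivating Study: ManyBabies

The two projects analyzed in [2] made opposite design choices. In ManyBabies 1, infant age, test language and experimental method differed among sites. ManyBabies 4 held most recorded moderators fixed. Forecasts for both used a selection ratio of 4.70 taken from other meta-analyses.

Suppose instead that such a number is only an upper bound, and that each project is used to learn the selection. The question is then how far its results can be carried to the other conditions in its literature. We study this question theoretically and do not reanalyze the data.

## 3. Methods

### 3.1 Notation

A *configuration* $x$ specifies a study's moderator levels and sample size. The set $\mathcal X$ of configurations is finite, but no constant below depends on its size. The z-statistic $Y$ of a study conducted at $x$ has density $p_x$ and distribution function $P_x$. Among published studies it has density $f_x$.

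A *procedure* chooses configurations for $n$ sites, possibly at random and sequentially. It then reports a forecast distribution $\hat P_x$ for every $x\in\mathcal X$. Its error at $x$ is
$$\ell(x)=\sup_z|\hat P_x(z)-P_x(z)|.$$
Every prediction interval formed from quantiles of $\hat P_x$ has coverage within $2\ell(x)$ of its nominal level, conditional on the data. The forecast median overestimates with probability within $\ell(x)$ of one half.

### 3.2 Assumptions

**(A1) Selection.** A study with result $y$ is published with probability proportional to $w(y)$. The positive constant of proportionality may depend on $x$. The function $w:\mathbb R\to[1/\eta,1]$ is measurable and unknown, and $\eta>1$ is a known bound.

**(A2) Transportability.** A site run at $x$ reports a fresh draw from $p_x$.

Writing $u=1/w$, Assumption (A1) gives
$$p_x=\frac{uf_x}{c(x)},\qquad c(x)=\int uf_x\in[1,\eta],\qquad \frac{f_x}{\eta}\le p_x\le\eta f_x. \tag{3.1}$$

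Except in Section 3.6, we regard the published densities as known. This isolates the error that remains however large the literature becomes. The minimax error is
$$R_n=\inf_{\text{procedures}}\ \sup_{1\le u\le\eta}\ \max_{x\in\mathcal X}\ \mathrm E_u\,\ell(x),$$
where the expectation includes any randomization of the design.

Some results also use the following condition.

**(A3) Within-study normality.** At each $x$, $Y=\vartheta+e$, where $e\sim N(0,1)$ is independent of the standardized effect $\vartheta=\theta/\sigma$, and $\mathrm E(\vartheta^2\mid x)\le B^2$.

The distribution of $\vartheta$ may depend on $x$ in any way.

### 3.3 The Number of Sites Needed

For a probability distribution $\xi$ on $\mathcal X$, let $\bar f_\xi=\sum_x\xi(x)f_x$. Define
$$\Gamma(t)=\min_\xi\max_{x}\int\frac{f_x^2}{f_x+t\bar f_\xi},\qquad t\ge0, \tag{3.2}$$
with $0/0=0$ throughout. The integral is a smoothed version of the probability that a result published at $x$ falls where $f_x>t\bar f_\xi$. The minimization is convex.

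The function $\Gamma$ is continuous, positive and nonincreasing, with $\Gamma(0)=1$. The *coverage index* $r_n$ is the unique solution of
$$\Gamma(nr_n)=r_n.$$

**Theorem 1** (Minimax forecasting error). *Assume (A1) and (A2). There are constants $c,C>0$, depending only on $\eta$, such that for every finite $\mathcal X$, every family of densities $(f_x)$ and every $n\ge1$,*
$$c\,r_n\le R_n\le C\,r_n.$$
*The upper bound is attained by a procedure that fixes all configurations before any result is observed.*

The proof is given in Appendices A.2–A.5.

*Remarks.* (i) Since $r_n\le\epsilon$ exactly when $\Gamma(n\epsilon)\le\epsilon$, the theorem gives a sample size criterion, up to a constant factor in the error.

(ii) The upper bound is the difficult part, because covering the possible results does not by itself make a design informative. Suppose that $f_1$ and $f_2$ have disjoint supports and $f_3=(f_1+f_2)/2$. Splitting the sites between configurations 1 and 2 gives the same $\bar f_\xi$ as placing them all at 3. Yet it reveals nothing about the relative weight of the two components of $p_3$. The theorem shows that such failures can always be repaired at the cost of a constant factor.

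### 3.4 Forecasting Procedure

If $c(\cdot)$ were known up to scale, a result $Y$ from configuration $X\sim\xi$ could be given weight $c(X)f_{x_0}(Y)/\bar f_\xi(Y)$ to forecast at $x_0$. The ratio $c(x)/c(a)$ can be estimated by bridge sampling [15, 16] when $f_x$ and $f_a$ overlap. In a general literature, however, every pairwise overlap may be tiny.

We create overlap by pooling a result from $x$, or from $a$, with a block of other sites and discarding the record of which site produced which result. The function $u$ cancels from the likelihood ratio between the two pooled samples, as it does in permutation likelihoods [17]. Lemma 1 shows that the pooled samples overlap after a short block, on average over the pairs that matter. The final forecast is a weighted empirical distribution of site results, given in Equation (A.6).

### 3.5 Any Number of Moderators

**Proposition 1** (Dimension-free bound). *Let $S=\int\max_xf_x$. Then $r_n\le\sqrt{S/n}$. Under (A1)–(A3), $S\le\eta(2+4B)$, and therefore*
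$$R_n\le C\sqrt{(1+B)/n},$$
*with $C$ depending only on $\eta$. For $n\ge B\ge1$, this order cannot be improved, even if only distributions satisfying (A3) are considered.*

The proof is given in Appendix A.6. A bound of the first kind also underlies [14].

*Remark.* Without the literature, constant accuracy would require order $|\mathcal X|$ sites. If $n\le|\mathcal X|/2$, some configuration is missed with probability at least one half, and (A3) does not link its distribution to the others.

### 3.6 Forecasting from a Finite Meta-Analysis

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Suppose that the meta-analysis contains $k$ independent results with densities $f_{x_1},\dots,f_{x_k}$, independent of the replication. Let $\pi$ be the empirical distribution of their configurations, and put $H_\pi^2(p,q)=\sum_x\pi(x)H^2(p_x,q_x)$.

**Proposition 2** (Estimated literature). *Assume (A1) and (A2), and let $0<\alpha<1$.*

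*(a) Suppose that an estimate satisfies $\max_xH(\hat f_x,f_x)\le\delta$, and let $\hat r_n$ be its coverage index. Conditional on $\hat f$, the procedure of Theorem 1 built from $\hat f$ satisfies, for every $x$,*
$$\Pr\{\ell(x)>2\sqrt\eta\,\delta+C\hat r_n/\alpha\}\le2\alpha+8\eta n\delta^2.$$

*(b) Suppose that $w$ has total variation at most $V$. Let $\mathcal Q$ be any finite set of candidate families $(q_x)$, each satisfying (A3). Let $\delta$ be a known number with*
$$\delta^2\ge\min_{q\in\mathcal Q}H_\pi^2(p,q)+\frac{\log(2|\mathcal Q|)}{k}+k^{-2/3}.$$
*There is a procedure using at most $n$ sites, each with configuration distributed as $\pi$, such that with probability at least $1-\alpha$,*
$$\sum_x\pi(x)\ell(x)\le C_{\eta,V,\alpha}\sqrt{1+B}\,\bigl(n^{-1/2}+\delta\bigr).$$

The proof is given in Appendix A.7.

*Remark.* The set $\mathcal Q$ may be a net of any parametric or nonparametric meta-regression model. Its complexity is divided by the number of published studies and never by the number of sites.

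## 4. Application to Normal Meta-Regression

Suppose that studies share a standard error $\sigma$, and that the published results fit a normal meta-regression with residual variance $\tau^2>0$ and a working selection function $w_0$:
$$f_x(y)\propto w_0(y)\,\phi\{y/s-\mu(x)\},\qquad s^2=1+\tau^2/\sigma^2. \tag{4.1}$$
Here $\phi$ is the standard normal density, $1/\eta_0\le w_0\le1$ for some $\eta_0<\eta$, and $\mu(x)$ is the predicted effect in units of $\sqrt{\sigma^2+\tau^2}$. Equation (4.1) describes only the published results. The actual $w$ may differ from $w_0$.

Let $J$ be the largest number of configurations whose values of $\mu$ are pairwise at least 1 apart. Put $\psi=\tau^2/(\sigma^2+2\tau^2)$.

**Proposition 3** (Comparison of designs). *Assume (A1), (A2) and (4.1). The following hold with constants depending only on $\eta,\eta_0$ and $\tau/\sigma$.*

*(a) $R_n$ is of order $\min\{1,\sqrt{J/n}\}$. Dividing the sites equally among $J$ such configurations attains this order.*

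*(b) Let $\xi(x)$ be a procedure's expected share of sites at $x$ when $w=w_0$. Then, for every $x_0$,*
$$\sup_u\mathrm E_u\ell(x_0)\ge c\min\Bigl\{1,\Bigl[n\sum_x\xi(x)e^{-\psi\{\mu(x)-\mu(x_0)\}^2}\Bigr]^{-1/2}\Bigr\}.$$

*Both lower bounds persist when every $p_x$ is required to be an effect distribution convolved with $N(0,1)$.*

The proof is given in Appendix A.8.

For example, let $\mathcal X=\{-1,1\}^d$ and $\mu(x)=\Delta\sum_ix_i/d$, with $d$ even and $d\ge\Delta^2\ge1$. The table gives the number of sites needed for a sufficiently small error $\epsilon$ at every configuration.

| Design | Sites needed |
|---|---|
| Evenly spaced predicted effects | Order $\Delta/\epsilon^2$ |
| One fixed configuration | At least $c\,e^{\psi\Delta^2}/\epsilon^2$ |
| The two extreme configurations | At least $c\,e^{\psi\Delta^2}/\epsilon^2$ |
| Full factorial, or uniformly randomized levels | At least $c\,e^{\psi\Delta^2/2}/\epsilon^2$ |

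Factorial variation fails because independently varied moderators tend to cancel. Almost all sites then produce similar z-statistics.

## 5. Discussion

### 5.1 Principal findings

For correcting a literature, the useful diversity among sites is diversity in the results they are expected to produce. This makes precise the recommendation in [2] to vary moderators. Under (4.1), it suffices to choose combinations whose predicted effects lie about one predictive standard deviation apart. Standardization is efficient when the entire range of predicted effects is of that size.

### 5.2 Limitations and unmeasured moderators

The method transfers a selection function that is common to all configurations. It does not correct arbitrary differences between original and replication protocols. The lower bounds allow the shape of the effect distribution to vary with $x$, so they need not hold under an exact location-shift model such as that of [2].

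Theorem 1 controls the error at each configuration, rather than the largest error across configurations. Its general design is obtained by a minimax argument, its estimator uses matrix permanents, and its constants are large. It establishes what is statistically possible. The design and estimator of Proposition 3 are elementary.

### 5.3 Future directions

Open problems include exact constants and a computationally simple procedure for general literatures. We have also not shown that the dependence on $\delta$ in Proposition 2 is optimal.

## Appendix

### A.1 Setup and elementary facts

Unless stated otherwise, $C$ depends only on $\eta$ and may change between lines. Write $\|\cdot\|$ for the supremum norm. We use four standard facts.

**(F1)** If $\hat G,G$ are distribution functions of finite measures, then
$$\bigl\|\hat G/\hat G(\infty)-G/G(\infty)\bigr\|\le2\|\hat G-G\|/G(\infty).$$
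This remains true if $\hat G(\infty)=0$ and its normalization is replaced by any probability distribution.

**(F2)** For independent copies $(Z_i,Y_i)$ of $(Z,Y)$,
$$\mathrm E\sup_z\Bigl|\frac1N\sum_{i\le N}Z_i\mathbb I\{Y_i\le z\}-\mathrm EZ\,\mathbb I\{Y\le z\}\Bigr|\le4\sqrt{\mathrm EZ^2/N}.$$
To see this, symmetrize, order the $Y_i$, and apply Doob's $L^2$ inequality.

**(F3)** Total variation satisfies $\mathrm{TV}\le H$. Neither distance increases under a Markov kernel, and $H^2$ is subadditive over products. For any event $E$, $P(E)\le2Q(E)+2H^2(P,Q)$.

**(F4)** Let $p'_x\propto(1+\kappa g)p_x$, where $|g|\le1$ and $0<\kappa\le1/2$. Let $\xi$ be a procedure's expected allocation under $p$. If
$$n\kappa^2\sum_x\xi(x)\int g^2p_x\le1/4,$$
then $\mathrm E\ell(x_0)\ge\|P'_{x_0}-P_{x_0}\|/4$ under at least one of $p,p'$.

Indeed, $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, so $\mathrm{KL}(p_x,p'_x)\le\kappa^2\int g^2p_x$. By the chain rule, the divergence between the laws of the complete data is at most $1/4$, including for sequential designs. Pinsker's inequality gives $\mathrm{TV}\le1/2$. The two risks therefore sum to at least $\|P'_{x_0}-P_{x_0}\|/2$.

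### A.2 Proof of Theorem 1. Lower bound

Write $r=r_n$ and $t=nr$. Fix a procedure and let $\xi$ be its expected allocation under $u\equiv1$. By (3.2), there is an $x_0$ such that
$$h=\frac{f_{x_0}}{f_{x_0}+t\bar f_\xi}\quad\text{satisfies}\quad I:=\int hf_{x_0}\ge r.$$
Since $th\bar f_\xi\le f_{x_0}$, we have $\int h^2\bar f_\xi\le I/t$.

Choose $z_0$ to split the mass of $hf_{x_0}$ in half, and put $g(y)=(r/I)h(y)\operatorname{sign}(z_0-y)$. Then
$$|g|\le1,\qquad\int gf_{x_0}=0,\qquad\int g^2\bar f_\xi\le\frac{r^2}{It}\le\frac1n.$$
Let $\kappa=\min\{1/2,(\eta-1)/(\eta+1)\}$. The function $u'=(1+\kappa g)/(1-\kappa)$ takes values in $[1,\eta]$ and changes $P_{x_0}(z_0)$ by $\kappa r/2$. Fact (F4) gives $R_n\ge\kappa r/8$. $\square$

### A.3 An inequality for shuffled samples

Let $\lambda$ be a joint law of a label $X\in\mathcal X$ and a result $Y$. Let $L_1(x,y)$ be its density relative to the product of its marginals, and suppose that $T=\mathrm E_\lambda L_1<\infty$. Jensen's inequality gives $T\ge1$.

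To *shuffle* a sample is to permute its labels and its results independently and uniformly. Let $Q_{m,x}$ be the law obtained by shuffling $m$ independent pairs from $\lambda$ together with one extra result from $\lambda(\cdot\mid x)$. The label $x$ is not included. Define
$$m^*(x,x')=\inf\{m\ge1:\mathrm{TV}(Q_{m,x},Q_{m,x'})\le1/4\}.$$
The distance is nonincreasing in $m$, because appending a pair and reshuffling is a Markov kernel.

**Lemma 1.** *Draw $Y$ from its marginal, and then draw $X,X'$ independently from $\lambda(\cdot\mid Y)$. For an absolute constant $C$,*
$$\mathrm E\sqrt{m^*(X,X')}\le C\sqrt T.$$

The likelihood used below is that of the broken sample problem [18, 19]. A bound like (A.2) also follows from second-moment calculations of the kind in [18–20]. Steps 2 and 3 supply the additional stability that we need.

*Step 1: Information in a shuffled sample.* Relative to independent labels and results, a shuffled sample of $m$ pairs has density
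$$L_m=\frac1{m!}\operatorname{perm}\,[L_1(x_i,y_j)]_{i,j\le m},$$
where perm denotes the permanent. Let $D_m=\int L_m\log L_m\ge0$, with $L_0=1$.

Let $L_m^{x,y}$ be the corresponding density when one pair is replaced by a label from $\lambda(\cdot\mid y)$ and an independent result from $\lambda(\cdot\mid x)$. Explicitly,
$$L_m^{x,y}=\frac1{m^2}\sum_{i,j}L_1(x_i,y)L_1(x,y_j)L_{m-1}(\mathbf x_{-i},\mathbf y_{-j}).$$
Let $L^+$ denote $L_{m+1}$ with its last label and result fixed at $(x,y)$. Expanding the permanent gives
$$L^+=\frac{L_1(x,y)L_m+mL_m^{x,y}}{m+1}. \tag{A.1}$$

Below, expectations over $(x,y)$ are under $\lambda$. Since $L_m$ is unchanged by shuffling, $D_m$ is also the mean of $\log L_m$ at $m$ unshuffled pairs. Thus
$$D_{m+1}-D_m=\mathrm E\int L_m\log\frac{L^+}{L_m}\le\log\mathrm E\int L^+=\log\frac{T+m}{m+1}.$$
In particular, every $D_m$ is finite, and
$$D_m\le\int_0^m\log(1+T/z)\,dz\le T+T\log(1+m/T). \tag{A.2}$$

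*Step 2: Replacing one pair.* Applying $\log z\le2(\sqrt z-1)$ to the same increment gives
$$D_{m+1}-D_m\le\mathrm E\Bigl[2\int\sqrt{L_mL^+}-2\Bigr]=\frac{T-1}{m+1}-\mathrm EH^2(L_m,L^+).$$
By (A.1),
$$\mathrm EH^2(L^+,L_m^{x,y})\le\mathrm E\int|L^+-L_m^{x,y}|\le\frac{T+1}{m+1}.$$
Hence $e_m:=\mathrm EH^2(L_m,L_m^{x,y})$ satisfies
$$e_m\le\frac{4T}{m+1}+2(D_m-D_{m+1}).$$
The sequence $e_m$ is nonincreasing by (F3). Summing from $m$ to $2m-1$, and using $D_{2m}\ge0$ and (A.2), gives
$$e_{2m}\le\frac Tm\{6+2\log(1+m/T)\}. \tag{A.3}$$

*Step 3: Symmetry.* In the definition of $Q_{m,x'}$, replace the sample with density $L_m$ by one with density $L_m^{x,y}$. This moves the law by at most $H(L_m,L_m^{x,y})$.

The new law shuffles $m-1$ pairs, one label from $\lambda(\cdot\mid y)$, one result from $\lambda(\cdot\mid x)$ and one result from $\lambda(\cdot\mid x')$. It is symmetric in $x$ and $x'$. Therefore
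$$H(Q_{m,x},Q_{m,x'})\le H(L_m,L_m^{x,y})+H(L_m,L_m^{x',y}).$$
Both $(X,Y)$ and $(X',Y)$ have law $\lambda$, so $\mathrm EH^2(Q_{m,X},Q_{m,X'})\le4e_m$. Markov's inequality gives $\Pr(m^*>2m)\le64e_{2m}$.

For $m_i=2^i\lceil T\rceil$, Equation (A.3) now gives $\Pr(m^*>2m_i)\le C(1+i)2^{-i}$. Consequently,
$$\mathrm E\sqrt{m^*}\le\sqrt{2m_0}+\sum_{i\ge0}\sqrt{2m_{i+1}}\,\Pr(m^*>2m_i)\le C\sqrt T.\qquad\square$$

### A.4 Forecasting under a given design distribution

Fix $\xi$ and functions $0\le b_x\le f_x$. Define
$$\beta_x=\int b_x,\qquad\bar b=\sum_x\xi(x)b_x,\qquad\varepsilon=1-\sum_x\xi(x)\beta_x.$$
Discard configurations with $\xi(x)=0$, and put
$$v(x)=\int\frac{b_x^2}{\bar b},\qquad T=\sum_x\xi(x)\frac{v(x)}{\beta_x}.$$

**Lemma 2.** *If $\varepsilon\le1/2$, there is a nonsequential procedure with at most $n$ sites, each with configuration distributed as $\xi$, such that*
$$\sum_x\xi(x)\sup_u\mathrm E_u\ell(x)\le C\bigl(\varepsilon+\sqrt{T/n}\bigr).$$

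The supremum is inside the sum, as Appendix A.5 will require.

*Step 1: Notation and design.* Call $x$ *good* if $\beta_x\ge1/2$. The other configurations have $\xi$-probability at most $2\varepsilon$. Put
$$\lambda(x,y)=\frac{\xi(x)b_x(y)}{1-\varepsilon},\qquad K(x,a)=\int\frac{b_xb_a}{\bar b}.$$
For this $\lambda$, the quantity $T$ of Lemma 1 equals the present $T$. The pair $(X,X')$ has probabilities $\xi(x)\xi(a)K(x,a)/(1-\varepsilon)$. Direct summation and the Cauchy–Schwarz inequality give
$$\sum_a\xi(a)K(x,a)=\beta_x,\qquad\sum_a\xi(a)K(x,a)^2\le v(x). \tag{A.4}$$

Let $\rho=1/(32\eta^4)$, $\gamma=1-\rho/2$ and $N=\lfloor n/(2+4\rho^{-2})\rfloor$. If $N=0$, the lemma is trivial because $T\ge1$. Otherwise draw configurations independently from $\xi$ for three groups:

- Group I contains $N$ sites.
- Group II contains $N$ sites $(A_i,Y'_i)$.
- For each $j\ge0$, Group III contains $N_j=\lfloor N\gamma^j\rfloor$ configurations $X_{jl}$. Each is run at $j+1$ sites, with results $Y_{jl0},\dots,Y_{jlj}$.

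The total number of sites is at most $2N+N/(1-\gamma)^2\le n$. For Steps 2–5, fix $u$ and a good target $x_0$.

*Step 2: Bridging two configurations.* For good $x,a$, put
$$m=\max\{m^*(x_0,x),m^*(x_0,a)\},\qquad m'=\lceil8\eta m\rceil.$$
If $m'\le N$, form $M=\lfloor N/m'\rfloor$ disjoint blocks of size $m'$ from Group I.

For a block $(x_i,y_i)_{i\le m'}$ and an extra result $y$, let $\Pi_x$ be the permanent of the matrix with entries $f_{\text{row}}(\text{column})$, rows $x,x_1,\dots,x_{m'}$ and columns $y,y_1,\dots,y_{m'}$. Define
$$g_{xa}(y)=\frac1M\sum_{\text{blocks}}\frac{\Pi_a}{\Pi_x+\Pi_a},\qquad h_{xa}(y)=\frac1M\sum_{\text{blocks}}\frac{\Pi_x}{\Pi_x+\Pi_a}.$$

Let $q_x$ be the density of a block shuffled with an extra result from $p_x$. By (3.1), $c(x)q_x=\Pi_x\Lambda$, where
$$\Lambda=\frac{u(y)}{(m'+1)!}\prod_{i\le m'}\frac{\xi(x_i)u(y_i)}{c(x_i)}$$
does not depend on $x$. Permanents are unchanged by shuffling, so
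$$c(x)\,\mathrm E\!\int g_{xa}p_x=c(a)\,\mathrm E\!\int h_{xa}p_a=\int\frac{\Pi_x\Pi_a}{\Pi_x+\Pi_a}\Lambda\ \ge\ \frac12\int\min(q_x,q_a). \tag{A.5}$$

We next bound this overlap. The law of each pair in a block dominates $\lambda/(2\eta)$. Similarly, $p_x\ge\lambda(\cdot\mid x)/(2\eta)$, and the same holds for $a$. Generate each pair, and the extra result, by tossing an independent coin with success probability $1/(2\eta)$ and using the corresponding $\lambda$-component on success.

The number of successes in the block has mean at least $4m$. By Chebyshev's inequality, it is at least $m$ with probability at least $1/2$. Condition on coins for which this occurs and the extra coin succeeds. The two laws are then images of $Q_{m,x}$ and $Q_{m,a}$ under the same kernel, which appends the remaining pairs and reshuffles. Their total variation distance is at most $1/2$. Hence $\int\min(q_x,q_a)\ge1/(8\eta)$, and
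$$\mathrm E\int g_{xa}p_x\ge\frac1{16\eta^2}.$$

*Step 3: Accuracy of the bridge.* Keep these functions if $\int g_{xa}f_x\ge\eta\rho$, a condition that does not involve $u$. Set $g_{xa}=h_{xa}=1$ if this check fails, if $m'>N$, or if either configuration is not good. In every case, both functions take values in $[0,1]$ and $\int g_{xa}p_x\ge\rho$.

Define
$$U(x,a)=\frac{\int h_{xa}p_a}{\int g_{xa}p_x},\qquad e(x)=\begin{cases}\min\{1,\sqrt{m^*(x_0,x)/N}\},&x\text{ good},\\1,&\text{otherwise}.\end{cases}$$
We claim that
$$\mathrm E\,|U(x,a)-c(x)/c(a)|\le C\{e(x)+e(a)\}.$$

This is immediate if a configuration is not good or $m'>N$. Otherwise, before the check, each integral in $U$ averages $M$ independent variables in $[0,1]$. Its mean absolute deviation is at most $M^{-1/2}$. By (A.5), the ratio of the two means is $c(x)/c(a)$.

Failure of the check implies $\int g_{xa}p_x<1/(32\eta^2)$, which has probability at most $32\eta^2M^{-1/2}$. When the check succeeds, the denominator is at least $\rho$. The error thus has mean at most $CM^{-1/2}$, and $M\ge N/(18\eta m)$ proves the claim.

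*Step 4: The estimator.* We estimate the reciprocal of $\int g_{xa}p_x$ term by term in its geometric series. Put
$$W_{jl}=\frac1N\sum_{i\le N}K(x_0,A_i)\,h_{X_{jl}A_i}(Y'_i)\prod_{s=1}^j\{1-g_{X_{jl}A_i}(Y_{jls})\},$$
and let $\omega(x,y)=b_x(y)b_{x_0}(y)/\{f_x(y)\bar b(y)\}$. The forecast is $\hat P_{x_0}=\hat G/\hat G(\infty)$, where
$$\hat G(z)=\sum_{j:N_j\ge1}\frac1{N_j}\sum_{l\le N_j}W_{jl}\,\omega(X_{jl},Y_{jl0})\,\mathbb I\{Y_{jl0}\le z\}. \tag{A.6}$$

Let $G_x(z)=\int_{-\infty}^z\omega(x,y)p_x(y)\,dy$. By (3.1),
$$0\le G_x\le\eta K(x_0,x),\qquad\mathrm E\,\omega(X,Y)^2\le\eta v(x_0),$$
$$\sum_x\xi(x)c(x)G_x(z)=\int_{-\infty}^zub_{x_0}=:G(z).$$

Condition on Groups I and II, and write $\bar K=N^{-1}\sum_iK(x_0,A_i)$. Given $X_{jl}=x$, the mean of $W_{jl}$ is at most $\bar K(1-\rho)^j$. Its second moment is at most $\bar K^2(1-\rho)^j$, by Minkowski's inequality. It is conditionally independent of $Y_{jl0}$. The means, summed over all $j\ge0$, equal
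$$\bar W(x)=\frac1N\sum_{i\le N}K(x_0,A_i)\frac{h_{xA_i}(Y'_i)}{\int g_{xA_i}p_x}.$$

Apply (F2) for each $j$, and then use $\mathrm E\bar K\le1$:
$$\mathrm E\Bigl\|\hat G-\sum_x\xi(x)\bar W(x)G_x\Bigr\|\le4\sum_{j:N_j\ge1}\sqrt{\frac{\eta v(x_0)(1-\rho)^j}{N_j}}+\eta\sum_{j:N_j=0}(1-\rho)^j.$$
In the first sum, $N_j\ge N\gamma^j/2$ and $1-\rho\le\gamma^2$. In the second, $\gamma^j<1/N$. The right side is therefore at most $C\{\sqrt{v(x_0)/N}+1/N\}$.

*Step 5: Error of the weights.* Given Group I, $\bar W(x)$ averages $N$ independent terms. Their mean is $\sum_a\xi(a)K(x_0,a)U(x,a)$, and their second moment is at most $v(x_0)/\rho^2$, by (A.4).

Set $\zeta=\sum_a\xi(a)K(x_0,a)/c(a)\ge1/(2\eta)$. Step 3 gives
$$\mathrm E|\bar W(x)-\zeta c(x)|\le C\Bigl\{\sqrt{v(x_0)/N}+e(x)+\sum_a\xi(a)K(x_0,a)e(a)\Bigr\}.$$
Multiply by $\eta\xi(x)K(x_0,x)$, sum over $x$, and combine with Step 4 to bound $\mathrm E\|\hat G-\zeta G\|$.

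We have $\zeta G(\infty)\ge1/(4\eta)$. Also, (F1) gives $\|G/G(\infty)-P_{x_0}\|\le2\eta(1-\beta_{x_0})$. A second application of (F1) yields
$$\mathrm E_u\ell(x_0)\le C\Bigl\{1-\beta_{x_0}+\sqrt{\frac{v(x_0)}N}+\frac1N+\sum_x\xi(x)K(x_0,x)e(x)\Bigr\}.$$

*Step 6: Averaging.* The last bound does not depend on $u$. Average it over good targets under $\xi$, and use $\ell\le1$ for the others. Since $\sum_x\xi(x)v(x)\le T$, the first three terms contribute at most $C(\varepsilon+\sqrt{T/N})$. In the last term, configurations that are not good contribute at most $2\varepsilon$, by (A.4). Good configurations contribute at most $C\sqrt{T/N}$, by Lemma 1. Finally, $N\ge n/C$. $\square$

### A.5 Proof of Theorem 1. Upper bound

Write $r=r_n$ and $t=nr$. We may assume $r\le1/3$. Let $\xi^*$ attain $\Gamma(t)$, and write $\bar f=\bar f_{\xi^*}$. Define
$$h_x=\frac{f_x}{f_x+t\bar f},\qquad b_x^0=(1-h_x)f_x=t\bar fh_x.$$
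For every $x$,
$$\int(f_x-b^0_x)\le r,\qquad\int\frac{(b_x^0)^2}{\bar f}=t\int h_xb_x^0\le tr.$$

*Step 1: An arbitrary distribution of targets.* Fix a distribution $\nu$ on $\mathcal X$. Put
$$\xi=\frac{\nu+\xi^*}2,\qquad\bar b^0=\sum_x\xi(x)b_x^0,\qquad E=\{\bar b^0<\bar f/4\},\qquad b_x=b_x^0\,\mathbb I_{E^c}.$$
On $E$ we have $\sum_x\xi^*(x)b_x^0<\bar f/2$, and so $\bar f<2\sum_x\xi^*(x)(f_x-b^0_x)$. Hence $\int_E\bar f\le2r$ and $\int_E\bar b^0\le r/2$. In Lemma 2, this gives $\varepsilon\le3r/2\le1/2$.

Outside $E$ we have $\bar b\ge\bar f/4$. Thus $v(x)\le4tr$. Also $b_x\le4t\bar b$, so $v(x)/\beta_x\le4t$. It follows that
$$T=\sum_x\xi(x)\Bigl\{v(x)+(1-\beta_x)\frac{v(x)}{\beta_x}\Bigr\}\le4tr+4t\varepsilon\le10nr^2.$$
Because $\nu\le2\xi$, Lemma 2 supplies a nonsequential procedure with
$$\sum_x\nu(x)\sup_u\mathrm E_u\ell(x)\le Cr.$$

*Step 2: Every target.* Let $\mathcal C$ be the set of vectors in $[0,1]^{\mathcal X}$ that dominate $(\sup_u\mathrm E_u\ell(x))_x$ for some nonsequential procedure. Randomizing between procedures shows that $\mathcal C$ is convex. By the minimax theorem and Step 1,
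$$\inf_{z\in\mathcal C}\max_xz(x)=\max_\nu\inf_{z\in\mathcal C}\sum_x\nu(x)z(x)\le Cr.$$
Enlarging $C$ gives a procedure that attains the bound. $\square$

### A.6 Proof of Proposition 1. Dimension-free bound

The function $\sum_x\nu(x)\int f_x^2/(f_x+t\bar f_\xi)$ is linear in $\nu$, and convex and continuous in $\xi$. At $\xi=\nu$, it is at most
$$\frac1t\int\frac{\sum_x\nu(x)f_x^2}{\bar f_\nu}\le\frac St.$$
The minimax theorem gives $\Gamma(t)\le S/t$, and hence $r_n^2\le S/n$.

Under (A3), split according to whether $|\vartheta|\le|y|/2$. Markov's inequality gives
$$p_x(y)\le\phi(y/2)+\phi(0)\min\{1,4B^2/y^2\}.$$
The right side integrates to $2+8\phi(0)B\le2+4B$. Now use (3.1) and Theorem 1.

For sharpness, apply Proposition 3 with $w_0=1$, $\tau=\sigma$, and $\mu$ taking the values $0,\dots,J-1$. Both hypotheses in its proof have $\mathrm E\vartheta^2\le1+2(J-1)^2$. For $B\ge1$, the largest $J$ for which this is at most $B^2$ is of order $B$. $\square$

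### A.7 Proof of Proposition 2. Estimated literature

Let $\tilde p_x\propto u\hat f_x$, with the true $u$. For nonzero $a,b\in L^2$, the distance between their normalizations is at most $2\|a-b\|_2/\|a\|_2$. Applying this to $\sqrt{uf_x}$ and $\sqrt{u\hat f_x}$ gives
$$H(p_x,\tilde p_x)\le2\sqrt\eta\,H(f_x,\hat f_x). \tag{A.7}$$

*(a)* If sites were drawn from $\tilde p$, the forecast would be within $C\hat r_n/\alpha$ of $\tilde P_x$ except with probability $\alpha$. Under $p$ and $\tilde p$, the laws of the data have squared Hellinger distance at most $4\eta n\delta^2$. Fact (F3) and $\|\tilde P_x-P_x\|\le2\sqrt\eta\,\delta$ give the claim.

*(b)* We use two published results, both with absolute constants.

- For independent observations with densities $f_{x_i}$, and any finite set $\mathcal F$ of candidate families, some estimator $\hat f\in\mathcal F$ satisfies [21]
$$\mathrm EH_\pi^2(f,\hat f)\le C\Bigl\{\min_{f'\in\mathcal F}H_\pi^2(f,f')+\frac{\log(2|\mathcal F|)}k\Bigr\}.$$
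- Monotone functions from $\mathbb R$ to $[0,1]$ have $L^2(Q)$ metric entropy at most $C/\epsilon$ at radius $\epsilon$, for every probability measure $Q$ [22, Theorem 2.7.5].

A function of bounded variation is a difference of monotone functions. For each $q\in\mathcal Q$, we can therefore choose a $k^{-1/3}$-net of the admissible $w$ in $L^2(\sum_x\pi(x)q_x)$, with log cardinality at most $C_Vk^{1/3}$. Let $\mathcal F$ contain the normalized families $w'q_x$, with $w'$ in the net for $q$.

The normalization inequality shows that, for each $q$, some member of $\mathcal F$ is within $2\sqrt\eta\,H_\pi(p,q)+\eta k^{-1/3}$ of $f$. Together with (A.7), this gives $\mathrm EH_\pi^2(p,\tilde p)\le C_1\delta^2$, with $C_1$ depending on $\eta$ and $V$.

Put $m=\min\{n,\lfloor\alpha/(8C_1\delta^2)\rfloor\}$. If $m=0$, the claim is trivial. Otherwise apply Lemma 2 to $\hat f$, with $m$ sites, $\xi=\pi$ and $b_x=\hat f_x$. Here $\varepsilon=0$ and, as in Appendix A.6, $T\le\int\max_x\hat f_x\le\eta(2+4B)$.

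By Markov's inequality and (F3),
$$\Pr\Bigl\{\sum_x\pi(x)\|\hat P_x-\tilde P_x\|>\frac C\alpha\sqrt{\frac{1+B}m}\Bigr\}\le\frac\alpha4+2mC_1\delta^2\le\frac\alpha2.$$
Moreover, $\sum_x\pi(x)\|\tilde P_x-P_x\|\le H_\pi(p,\tilde p)$, which exceeds $\sqrt{2C_1/\alpha}\,\delta$ with probability at most $\alpha/2$. Combining these bounds proves the result. $\square$

### A.8 Proof of Proposition 3. Comparison of designs

Divide all results by $s$. The sampling variance is then $s^{-2}$, and $w=w_0$ corresponds to $p_x=N(\mu(x),1)$.

*Step 1: Upper bound.* Assume $n\ge J$, since the bound is otherwise trivial. Each $x$ has a design configuration $a$ with $|\mu(x)-\mu(a)|<1$. Weight the $\lfloor n/J\rfloor$ results at $a$ by $f_x/f_a$. The weighted empirical distribution has mean $\{c(x)/c(a)\}P_x$. The weights have second moment at most
$$\eta\int f_x^2/f_a\le\eta\eta_0^3e^{\{\mu(x)-\mu(a)\}^2}\le e\eta^4.$$
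Facts (F1) and (F2) give error at most $C\sqrt{J/n}$.

*Step 2: Lower bound.* Put $\mu_0=\mu(x_0)$ and
$$g(y)=\exp\{-(s^2-1)(y-\mu_0)^2/2\}.$$
Compare $u=1/w_0$ with $u'=(1+\kappa g)/w_0$. Both are admissible when $0<\kappa\le\kappa_0:=\min\{1/2,\eta/\eta_0-1\}$.

The function $g(y)\phi(y-\mu(x))$ is proportional to a normal density with variance $s^{-2}$ and mean between $\mu(x)$ and $\mu_0$. Thus $u'$ adds a point mass to each effect distribution and preserves normal sampling error. Also,
$$\int g^2p_x\le e^{-\psi\{\mu(x)-\mu_0\}^2},\qquad\text{since }\psi=\frac{s^2-1}{2s^2-1}.$$

At $x_0$, the added component has weight $\kappa/(s+\kappa)$. It changes the distribution function at $\mu_0+1$ by at least $\kappa\{\Phi(s)-\Phi(1)\}/(2s)$, where $\Phi$ is the standard normal distribution function. Part (b) follows from (F4) on taking $\kappa$ to be $\kappa_0$ times the minimum in its statement.

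The sum of $e^{-\psi(\mu-\mu_0)^2}$ over $J$ values $\mu_0$ that are pairwise at least 1 apart is bounded by a constant, uniformly in $\mu$. For one of these targets, the sum in part (b) is therefore at most $C/J$. This completes part (a).

*Step 3: The table.* In the example, $J$ is of order $\Delta$. For one fixed configuration, or for the two extremes, some target is at distance at least $\Delta$ from every site.

For the factorial design, take $\mu_0=\Delta$. For any $a>0$, use $-\psi z^2\le a^2/(4\psi)-az$ and $\mathrm Ee^{a\mu(X)}\le e^{a^2\Delta^2/(2d)}$. Optimizing over $a$ gives
$$\mathrm Ee^{-\psi\{\Delta-\mu(X)\}^2}\le\exp\Bigl\{-\frac{\psi\Delta^2}{1+2\psi\Delta^2/d}\Bigr\}\le e^{-\psi\Delta^2/2},$$
because $\psi<1/2$ and $d\ge\Delta^2$. Part (b) gives the stated bounds. $\square$
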